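# A Short Proof of Exact Sampling for Hopenhayn's Entry-Exit Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Stachurski (2013a) gave an algorithm that draws exactly from the stationary distribution of Hopenhayn's entry-exit model at a fixed exit threshold. This note gives a short, self-contained proof that their algorithm is exact and that its stopping horizon has a geometric tail. Productivity lies in $[0,1]$, incumbent dynamics are monotone, and both the best incumbent and a new entrant can land below the threshold. One recursion for the time zero values of paths drives the proof. Applied to an interval, it shows that the stopping test is valid. Applied to a single point, it shows when the test is passed.

*Keywords:* Coupling from the past, perfect simulation, firm dynamics
*Journal of Economic Literature Classifications:* C61, C63

## 1 Introduction

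Quantitative work with the entry-exit model of Hopenhayn (1992) requires its stationary distribution of firms, which is rarely available in closed form. Forward simulation only approximates this distribution. Kamihigashi and Stachurski (2013a), henceforth KS, showed how to sample from it exactly by adapting coupling from the past (CFTP), the method of Propp and Wilson (1996). The obstacles are that the state space is a continuum and that the replacement of exiting firms destroys monotonicity.

The result of KS has three parts. A finite test certifies that the paths from all initial states have merged. The first horizon at which the test is passed has a geometric tail. The value returned has the stationary distribution. This note proves all three for the same algorithm. It assumes that incumbent dynamics on $[0,1]$ are monotone, that the best incumbent can fall below the exit threshold, and that an entrant can start below it. The hypotheses of KS imply these conditions.

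The simplification comes from working only with values at time zero. Let $V_t$ be the time zero value of the path that begins with the entrant of date $t$. A path that is below the threshold at date $t$ ends at $V_{t+1}$, and any other path takes one incumbent step. This recursion replaces both pathwise arguments in KS.

- To validate the test, KS prove by contradiction that every path exits in time, separate two kinds of initial state, and split each path at its exit date. Here one set inclusion is iterated, and no individual path is followed.
- To prove termination, KS evaluate a nested family of compositions, written out for the block of dates nearest to zero. Here one substitution shows, at every date, that an entrant below the threshold has $V_t=V_{t+1}$.

KS also invoke a two-sided stationary process driven by the given shocks, together with Hopenhayn's result on the stationary distribution. Neither is needed below.

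Several ingredients are not new. The algorithm, the comparison with the best incumbent and the block event used for the tail bound all belong to KS, so the proof simplifies their approach and leaves its probabilistic mechanism unchanged. Propagating a set that contains all paths is the idea behind bounding chains (see Huber, 2004). The passage from coalescence to exactness is the standard argument of Propp and Wilson (1996). Later treatments by the same authors are Kamihigashi and Stachurski (2013b, 2015). I have not been able to examine the proofs in those versions, so the comparison above is with KS. I know of no shorter proof elsewhere.

Section 2 sets up the model, section 3 states the results, and section 4 concludes. All proofs are in section 5.

## 2 Preliminaries

### 2.1 Coupling From the Past

CFTP represents a Markov chain by IID random maps attached to the dates $\ldots,-2,-1,0$. It composes the last $T$ maps and increases $T$, keeping the maps already drawn, until the composition is known to be constant. That constant is the output. On a continuum of states, one needs a test for constancy that takes finitely many evaluations.

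### 2.2 The Model

Productivity takes values in $S:=[0,1]$, with Borel sets $\mathscr B$. An exit threshold $x\in(0,1)$ is fixed. Incumbent productivity follows a stochastic kernel $P$, with conditional distribution function $F(z\mid\phi):=P(\phi,[0,z])$. A firm below $x$ is replaced by an entrant whose productivity has distribution $\nu$. The resulting kernel is

$$Q(\phi,A):=P(\phi,A)\,\mathbb 1\{\phi\ge x\}+\nu(A)\,\mathbb 1\{\phi<x\}.$$

A probability measure $\mu$ is *stationary* if $\mu Q=\mu$.

**Assumption 2.1.** $F(z\mid\phi)$ is nonincreasing in $\phi$ for each $z$, and $P^n(1,[0,x))>0$ for some integer $n\ge1$.

This assumption is in force throughout, and one such $n$ is fixed. KS assume the same monotonicity and require that, for all $\epsilon>0$ and $\phi\in S$, some $n$ satisfies $P^n(\phi,[0,\epsilon])>0$. The choice $\epsilon=x/2$, $\phi=1$ gives assumption 2.1.

### 2.3 Simulation

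Let $g(\phi,u):=\inf\{z\in S:F(z\mid\phi)\ge u\}$. For $z\in S$ we have $g(\phi,u)\le z$ if and only if $u\le F(z\mid\phi)$. Hence $g$ is Borel measurable and nondecreasing in $\phi$, and $g(\phi,U)$ has distribution $P(\phi,\cdot)$ when $U$ is uniform on $[0,1]$.

Let $\{(U_t,Z_t)\}_{t\le0}$ be IID with distribution $\text{Uniform}[0,1]\times\nu$. Define random maps of $S$ by

$$g_t\,\phi:=g(\phi,U_t),\qquad h_t\,\phi:=\begin{cases}Z_t&\text{if }\phi<x,\\ g_t\,\phi&\text{if }\phi\ge x.\end{cases}$$

Juxtaposition denotes composition or evaluation. The maps $h_t$ are IID, and $h_t\,\phi$ has distribution $Q(\phi,\cdot)$.

## 3 Exact Sampling

For $t\le0$, let

$$H_t:=h_0h_{-1}\cdots h_{t+1},\qquad V_t:=H_tZ_t,$$

where $H_0$ is the identity. Thus $H_t$ sends a state at date $t$ to the resulting state at date zero.

For a horizon $T\ge1$, let

$$\Sigma_T:=\{k\in\mathbb N: 1\le k<T\text{ and }g_{-T+k}\cdots g_{-T+1}\,1<x\}.$$

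When $\Sigma_T$ is nonempty, let $\sigma_T:=\min\Sigma_T$ and

$$\Lambda_T:=\{V_{-T+1},\ldots,V_{-T+\sigma_T+1}\}.$$

These are the same objects as in KS. Say that *the test is passed at $T$* if $\Sigma_T$ is nonempty and $\Lambda_T$ is a singleton. The test uses only the shocks dated $-T+1,\ldots,0$. By the following lemma, passing it guarantees that $H_{-T}$ is constant.

**Lemma 3.1.** *Under assumption 2.1, $H_{-T}(S)\subset\Lambda_T$ whenever $\Sigma_T$ is nonempty.*

**Algorithm 1** (KS).

1. Fix an integer $T_0\ge2$, set $T=T_0$, and draw the shocks dated $-T+1,\ldots,0$.
2. If the test is passed at $T$, return the element of $\Lambda_T$ and stop.
3. Otherwise draw $(U_{-T},Z_{-T})$, keep all other shocks, increase $T$ by one, and go to step 2.

Termination needs a condition on entrants. If $g\equiv0$ and $Z_t\equiv1$, for example, the paths from $0$ and $1$ exchange places forever.

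**Assumption 3.1.** $\nu([0,x))>0$.

KS assume that $\nu$ gives positive mass to every nonempty open subset of $S$, although their argument also uses only this consequence. Let $T^*$ be the least horizon at which the test is passed, with $T^*=\infty$ if there is none, and put

$$\delta:=P^n(1,[0,x))\;\nu([0,x))^n>0.$$

**Proposition 3.1.** *Let assumptions 2.1 and 3.1 hold.*

*(a) Algorithm 1 stops with probability one for every $T_0$, and*

$$\mathbb P\{T^*>t\}\le(1-\delta)^{\lfloor (t-1)/n\rfloor}\qquad(t=1,2,\ldots).\tag{1}$$

*In particular, there is a $\gamma\in(0,1)$ with $\mathbb P\{T^*>t\}\le\gamma^t$ for all integers $t>n$.*

*(b) The kernel $Q$ has exactly one stationary distribution, and it is the distribution of the output of algorithm 1.*

Runs with independent shocks therefore give IID draws from the stationary distribution.

**Remark.** Proposition 3.1 of KS prints the bound $\gamma^t$ with no restriction on $t$, and their next sentence describes it as $O(\gamma^t)$. Some restriction is necessary, since $\Sigma_1$ is empty and so $\mathbb P\{T^*>1\}=1$. The restriction in (a) loses nothing. If $n$ is the least integer allowed by assumption 2.1, then $\Sigma_T$ is almost surely empty for $T\le n$, so $\mathbb P\{T^*>t\}=1$ for $t\le n$. With this $n$, part (a) gives the printed bound at every positive integer $t$ for which it can hold.

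## 4 Conclusion

Under assumptions 2.1 and 3.1, one recursion accounts for both the validity and the success of the KS test. Every path started at $-T$ ends at one of the values $V_t$ in a window set by the lifetime of the best incumbent. Neighboring values in the window agree whenever the earlier entrant starts below the threshold. Termination is then a matter of independent trials.

## 5 Proofs

Since $H_t=H_{t+1}h_{t+1}$, for every $t<0$ we have

$$H_t\,\phi=\begin{cases}V_{t+1}&\text{if }\phi<x,\\ H_{t+1}\,g_{t+1}\,\phi&\text{if }\phi\ge x.\end{cases}\tag{2}$$

*Proof of lemma 3.1.* Put $b_{-T}:=1$ and $b_{t+1}:=g_{t+1}b_t$. By (2) and the monotonicity of $g_{t+1}$,

$$H_t([0,b_t])\subset\{V_{t+1}\}\cup H_{t+1}([0,b_{t+1}]).$$

Iterating from date $-T$ to date $r:=-T+\sigma_T<0$ gives

$$H_{-T}(S)\subset\{V_{-T+1},\ldots,V_r\}\cup H_r([0,b_r]).$$

Since $b_r<x$, the last set is $\{V_{r+1}\}$ by (2). $\square$

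*Proof of proposition 3.1.* (a) Setting $\phi=Z_t$ in (2) gives

$$Z_t<x\implies V_t=V_{t+1}.$$

Hence, for $T>n$, the test is passed at $T$ on the event

$$E_T:=\{n\in\Sigma_T\}\cap\{Z_{-T+1}<x,\ldots,Z_{-T+n}<x\},$$

because there $\sigma_T\le n$ and $V_{-T+1}=\cdots=V_{-T+n+1}$.

The event $E_T$ depends only on the shocks dated $-T+1,\ldots,-T+n$. It has probability $\delta$, since $\{U_t\}$ is independent of $\{Z_t\}$. For $s\ge1$, the events $E_{s+n},\ldots,E_{s+jn}$ are therefore independent, and the probability that none occurs is $(1-\delta)^j$. Taking $s=T_0$ and $j\to\infty$ shows that the algorithm stops almost surely. Taking $s=1$ and $j=\lfloor(t-1)/n\rfloor$ gives (1).

For the last claim, choose $\gamma\in(0,1)$ with $\gamma^{2n}\ge1-\delta$. If $t>n$, then $j\ge1$ and $t\le(j+1)n\le2jn$, so $(1-\delta)^j\le\gamma^{2jn}\le\gamma^t$.

(b) Let $\tau$ be the horizon at which the algorithm stops, $Y$ its output, and $\mu$ the distribution of $Y$. By lemma 3.1, $H_{-\tau}$ is identically $Y$. Since $H_{t-1}=H_th_t$, so is $H_{-T}$ for every $T\ge\tau$.

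Let $\Phi$ be independent of the shocks, with an arbitrary distribution $\lambda$ on $S$. For fixed $T$, the variable $H_{-T}\Phi$ has distribution $\lambda Q^T$ and equals $Y$ on $\{\tau\le T\}$. By (a),

$$\sup_{A\in\mathscr B}|\lambda Q^T(A)-\mu(A)|\le\mathbb P\{\tau>T\}\to0\qquad(T\to\infty).$$

Integrating the bounded function $Q(\cdot,A)$ gives $\mu Q(A)=\lim_T\lambda Q^{T+1}(A)=\mu(A)$, so $\mu$ is stationary. If $\lambda$ is also stationary, then $\lambda Q^T=\lambda$, and the display gives $\lambda=\mu$. $\square$
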